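# Market Selection by Averaging Dual Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levi, Geunes, Romeijn and Shmoys studied inventory and facility location models in which whole markets may be rejected at the price of their revenues. For models with a facility location type LP relaxation, possibly with soft capacities, they proved that an LP-based $\alpha$-approximation for the traditional model yields a $\frac{1}{1-e^{-1/\alpha}}$-approximation for the model with market selection. We give a simpler proof. It averages dual solutions of the traditional model, and its analysis consists of LP duality and a one-line recurrence. There is no rounding, no randomization and no parameter to optimize. The same proof gives combinatorial algorithms with guarantees 1.582, 2.542 and 2.542 for the market selection versions of lot-sizing, joint replenishment and assembly, under the usual monotone holding costs. The combinatorial algorithms of Levi et al. have guarantees 2, 3 and 3.

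## 1 Introduction

A supplier that may choose its customers has to weigh the revenue of each market against the cost of serving it. Because markets share orders and facilities, this comparison cannot be made one market at a time. Levi, Geunes, Romeijn and Shmoys [11] captured the difficulty in their models with *market selection*. There is a set $\mathcal M$ of $m$ markets, and market $j$ has a collection of demands and a revenue $r_j\ge0$. A solution consists of a set $S\subseteq\mathcal M$ and a *plan* that serves every demand of every market in $S$. It pays for the plan and for the lost revenue $\sum_{j\notin S}r_j$. In the *traditional* model the set $S$ is prescribed.

An algorithm for the traditional model is an *LP-based $\alpha$-approximation* if it runs in polynomial time and its plan costs at most $\alpha$ times the value of the LP relaxation. For relaxations of facility location type, the main theorem of [11] turns any such algorithm into a $\frac{1}{1-e^{-1/\alpha}}$-approximation for market selection. The purpose of this paper is to give a simpler proof of that theorem.

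**The models.** In *single item lot-sizing*, market $j$ demands $d^j_t$ units in period $t=1,\dots,T$. An order in period $s$ costs $K_s$. Each unit that it supplies to a period $t\ge s$ costs $h_{st}$, and these holding costs are *monotone*, that is, non-increasing in $s$.

The *joint replenishment problem* (JRP) has several items, and an order pays a joint fixed cost plus a fixed cost for each item it contains. In the *assembly problem* the items are the components of one end product. The theorem also covers the one-warehouse multi-retailer problem, facility location, and variants with *soft capacities*, where the fixed cost is paid once per batch. We refer to [11] for these models, since we use only the form of their LPs, which is stated in Section 3. Throughout, costs are nonnegative and every set of markets can be served.

**Related literature.** The proofs of this ratio that we know all solve the LP with rejection variables and round those variables at a threshold. Threshold rounding goes back to Bienstock, Goemans, Simchi-Levi and Williamson [3], and the random threshold that produces the exponential is due to Goemans (see [7]). Levi et al. applied it to market selection in [11], whose journal version is [6]. Li, Du, Xiu and Xu [13] extended the theorem to covering problems with submodular penalties.

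Our proof borrows several ideas. Reading a dual solution as a division of cost among customers goes back to Owen [16]. Rejecting a customer whose dual budget reaches its penalty is the rule of Goemans and Williamson [8], used also in [5] and in [11, Section 4]. Ahmadi et al. [1] rerun a prize-collecting Steiner forest algorithm on fewer and fewer demands and keep the best solution, with an analysis specific to that problem.

Our step length is chosen as in the local ratio method [2], and the steps have total weight one, as in the continuous greedy algorithm [4]. The recurrence is the classical one for greedy maximum coverage [15, 10]. Our contribution is the observation that this greedy scheme, run on dual solutions of the traditional model, proves the market selection theorem.

**Our techniques and results.** The dual of the market selection LP is the traditional dual with one extra condition: the budget of each market is at most its revenue. We build a solution to it as a weighted average of traditional dual solutions, and we drop a market when its budget reaches its revenue.

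Let $C$ be the cost of the best solution found, and let $Q$ be the total budget accumulated at some stage. The dropped markets have total revenue at most $Q$, so the plan for the remaining markets costs at least $C-Q$. Their dual solution therefore has value at least $(C-Q)/\alpha$. Adding it with weight $\tau$ closes a fraction $\tau/\alpha$ of the gap $C-Q$, and after total weight one the gap is at most $e^{-1/\alpha}C$.

The threshold proof rescales a fractional solution to make it feasible for the surviving markets. It then bounds two expectations, one of them by an integral, tunes the distribution to balance them, and derandomizes. None of these steps occurs here, and the algorithm does not need to know $\alpha$. One argument also replaces both the LP-rounding and the primal-dual frameworks of [11], and improves the guarantees of the latter. In exchange, when the given algorithm supplies no dual solution, we solve up to $m+1$ traditional LPs instead of one market selection LP.

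Section 2 presents the algorithm and its whole analysis, using lot-sizing as the example. Section 3 deduces the general theorem, and Section 4 treats primal-dual algorithms.

## 2 A First Example: Single Item Lot-Sizing

**The LP.** A *demand point* is a pair $(j,t)$ with $d^j_t>0$. Below, $(j,t)$ ranges over demand points, $s$ ranges over periods with $s\le t$, and $H^j_{st}=h_{st}d^j_t$. The variables record that market $j$ is rejected ($z_j$), that an order is placed in period $s$ ($y_s$), and that this order serves $(j,t)$ ($x^j_{st}$). The relaxation is

$$
\begin{aligned}
\text{minimize}\quad&\sum_j r_jz_j+\sum_sK_sy_s+\sum_{j,t,s}H^j_{st}x^j_{st}\\
\text{subject to}\quad&\sum_{s\le t}x^j_{st}+z_j\ge1,\qquad x^j_{st}\le y_s,\qquad x,y,z\ge0.
\end{aligned}\tag{P}
$$

Its dual maximizes $\sum_{j,t}b^j_t$ subject to

$$
b^j_t\le H^j_{st}+l^j_{st},\qquad \sum_{j}\sum_{t\ge s}l^j_{st}\le K_s,\qquad b,l\ge0,\tag{1}
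$$

and to $\sum_tb^j_t\le r_j$ for every market $j$.

Call $p\in\mathbb R^{\mathcal M}$ a *budget vector* if $p_j=\sum_tb^j_t$ for all $j$, for some solution of (1). Write $|p|=\sum_jp_j$. Budget vectors are nonnegative and form a convex set. We need two more facts about them.

**(A)** Every budget vector $q$ with $q\le r$ satisfies $|q|\le\operatorname{opt}(\mathrm P)$.

**(B)** Given $S\subseteq\mathcal M$, one can find in polynomial time a plan for $S$ and a budget vector $p$, zero outside $S$, such that the plan costs at most $\alpha|p|$.

Fact (A) is weak duality. For (B), take $p$ from an optimal dual solution of the traditional LP for $S$, so that $|p|$ is the value of that LP. In lot-sizing, an optimal plan can be computed in polynomial time and its cost equals the LP value [17, 12], so $\alpha=1$. Both facts are checked in general in Section 3. We keep $\alpha\ge1$ as a symbol, so that the rest of this section applies there unchanged.

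**An averaging algorithm.** Start with $q^0=0$. Round $k=1,2,\dots$ has two steps.

1. Let $S_k=\{j:q^{k-1}_j<r_j\}$. Apply (B) to $S_k$ to get a plan and a budget vector $p^k$. The $k$th *candidate* serves $S_k$ by this plan and rejects the other markets.
2. Set $q^k=q^{k-1}+\tau_kp^k$, where $\tau_k\ge0$ is as large as possible subject to $q^k\le r$ and $\tau_1+\dots+\tau_k\le1$.

Stop when the weights $\tau_k$ sum to 1, say after round $n$, and return the cheapest candidate. Let $C$ be its cost. If $S_k$ is empty, the plan is empty and $p^k=0$.

**Analysis.** We bound the final budget $|q^n|$ from above and from below.

**Lemma 1.** *The algorithm stops after $n\le m+1$ rounds, and $|q^n|\le\operatorname{opt}(\mathrm P)$.*

*Proof.* If round $k$ is not the last, then $\tau_k$ is limited by a market $j$ with $p^k_j>0$ and $q^k_j=r_j$. This market lies in $S_k$ and in no later set, so there are at most $m$ such rounds. The vector $q^n=\sum_k\tau_kp^k$ is a convex combination of budget vectors and satisfies $q^n\le r$, so (A) applies. ∎

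**Lemma 2.** *The final budget satisfies $|q^n|\ge(1-e^{-1/\alpha})\,C$.*

*Proof.* Every market rejected by the $k$th candidate has $r_j=q^{k-1}_j$. Hence $C\le\alpha|p^k|+|q^{k-1}|$, and so

$$
C-|q^k|\;=\;C-|q^{k-1}|-\tau_k|p^k|\;\le\;\Big(1-\frac{\tau_k}{\alpha}\Big)\big(C-|q^{k-1}|\big).
$$

Since $0\le1-\tau_k/\alpha\le e^{-\tau_k/\alpha}$ and the weights sum to 1, chaining these inequalities gives

$$
C-|q^n|\;\le\; C\prod_{k=1}^n\Big(1-\frac{\tau_k}{\alpha}\Big)\;\le\; e^{-1/\alpha}C.\qquad∎
$$

The numbers in the algorithm have polynomial length. Indeed, $p^k$ is computed from the input and $S_k$ alone, and the weights solve a nonsingular triangular linear system, formed by one limiting constraint from each round. The two lemmas with $\alpha=1$ now give the following.

**Theorem 1.** *For single item lot-sizing with market selection and monotone holding costs, the averaging algorithm is an $\frac{e}{e-1}$-approximation algorithm, where $\frac e{e-1}<1.582$.*

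## 3 General Averaging Framework

Collect the assignment variables $x$ and the order variables $y$ in one vector $w$, with cost vector $c\ge0$. Market $j$ has its own set $I_j$ of assignment constraints $a_i\cdot w\ge1$. The remaining constraints of a facility location type LP are order constraints, such as $y_s-x^j_{st}\ge0$, and possibly soft capacity constraints, such as $U_sy_s-\sum_{j,t}d^j_tx^j_{st}\ge0$ for a batch size $U_s$. These all have right-hand side zero, and we write them as $Bw\ge0$.

The traditional relaxation for a set $S$ is thus

$$
\min\{\,c\cdot w:\ a_i\cdot w\ge1\ \ (j\in S,\ i\in I_j),\ \ Bw\ge0,\ \ w\ge0\,\},\tag{P$_S$}
$$

and the relaxation with market selection is

$$
\min\{\,c\cdot w+r\cdot z:\ a_i\cdot w+z_j\ge1\ \ (j\in\mathcal M,\ i\in I_j),\ \ Bw\ge0,\ \ w,z\ge0\,\}.\tag{P}
$$

This notation differs from [11] in two harmless ways. First, the assignment constraints there are equations. The optimal values are the same, because lowering an assignment or rejection variable neither raises the cost nor violates an order or capacity constraint.

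Second, the traditional instance there merges the demands of $S$ that have the same item and period (or location). Given a solution of $(\mathrm P_S)$, assign each merged demand by the demand-weighted average of the assignments of its parts. This preserves the assignment and order constraints, and it increases neither the capacity used nor the cost. So the merged LP has value at most $\operatorname{opt}(\mathrm P_S)$, and an LP-based $\alpha$-approximation in the sense of [11] satisfies the hypothesis below.

**Theorem 2.** *Consider a model with relaxations $(\mathrm P_S)$ of polynomial size, and let $\alpha\ge1$. Suppose that a polynomial-time algorithm finds, for every $S\subseteq\mathcal M$, a plan for $S$ of cost at most $\alpha\operatorname{opt}(\mathrm P_S)$. Then a solution of the model with market selection of cost at most*

$$
\frac{\operatorname{opt}(\mathrm P)}{1-e^{-1/\alpha}}
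$$

*can be found in polynomial time, by a deterministic reduction. In particular, that model has a $\frac1{1-e^{-1/\alpha}}$-approximation algorithm.*

*Proof.* In place of (1), use the system

$$
\sum_ib_ia_i+B^{\mathsf T}l\le c,\qquad b,l\ge0,\tag{2}
$$

and define budget vectors by $p_j=\sum_{i\in I_j}b_i$. They are again nonnegative and form a convex set.

The dual of (P) maximizes $|q|$ over budget vectors $q\le r$, so weak duality gives (A). The dual of $(\mathrm P_S)$ maximizes $|p|$ over budget vectors that vanish outside $S$. Since $(\mathrm P_S)$ is feasible and bounded, solving this dual gives such a vector with $|p|=\operatorname{opt}(\mathrm P_S)$. Together with the given algorithm, this is (B).

Lemmas 1 and 2 used nothing else, so $(1-e^{-1/\alpha})\,C\le|q^n|\le\operatorname{opt}(\mathrm P)$. ∎

As in [11], the guarantee is relative to the LP value, so it also bounds the integrality gap of (P). It implies the guarantee $\alpha+1$ of [11, Theorem 3], because $e^{1/\alpha}\ge1+1/\alpha$.

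The proof does not depend on what the rows $a_i$ and the matrix $B$ represent, so it applies to covering problems as well. There may even be exponentially many rows, provided that each has polynomial length and a violated row of $(\mathrm P_S)$ can be found in polynomial time. In that case the ellipsoid method computes, in polynomial time, an optimal dual solution with polynomially many nonzero entries [9, Section 6.5], which is all that (B) needs.

**Approximation results.** The applications in [11, Section 3] substitute known values of $\alpha$ into this ratio, so they all follow from Theorem 2. For example, the LP-based guarantees 1.52 and 2 of Mahdian, Ye and Zhang [14] give 2.075 and 2.542 for the market selection versions of metric facility location without capacities and with soft capacities, respectively.

## 4 Primal-Dual Algorithms

We solved an LP only to obtain the vector $p$ in (B). A primal-dual algorithm supplies this vector along with its plan, so it can be used without modification.

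We use the following result of Levi, Roundy and Shmoys [12]. For lot-sizing, the JRP and the assembly problem, with the nonnegative monotone holding costs of that paper, a combinatorial polynomial-time algorithm finds a plan and a nonnegative feasible dual solution of the facility location type LP. The plan costs at most $\alpha$ times the dual value, where $\alpha=1$ for lot-sizing and $\alpha=2$ for the other two problems.

**Theorem 3.** *With the holding costs of [12], the market selection versions of lot-sizing, the JRP and the assembly problem have combinatorial approximation algorithms with guarantees 1.582, 2.542 and 2.542, respectively. Each makes at most $m+1$ calls to the corresponding algorithm of [12] and solves no linear program.*

*Proof.* Given $S$, run the algorithm of [12] on the merged demands of $S$, and split its dual solution among the markets as follows. If market $j\in S$ contributes a fraction $\varphi$ of a merged demand, give its part $\varphi$ times the multipliers of that demand's assignment and order constraints. Markets outside $S$ get zero multipliers. In lot-sizing, for instance, $b^j_t=\varphi b_t$ and $l^j_{st}=\varphi l_{st}$, with $\varphi=d^j_t/\sum_{j'\in S}d^{j'}_t$.

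For a market in $S$, the dual constraint of an assignment variable is the corresponding merged constraint multiplied by $\varphi$. For a market outside $S$, it holds because costs are nonnegative. The sum in the dual constraint of each order variable is unchanged, and so is the dual value. We therefore have a solution of (2) whose budget vector satisfies (B).

Lemmas 1 and 2 now give the guarantees $1/(1-e^{-1})<1.582$ and $1/(1-e^{-1/2})<2.542$. ∎

## References

1. A. Ahmadi, I. Gholami, M. Hajiaghayi, P. Jabbarzade, and M. Mahdavi. 2-approximation for prize-collecting Steiner forest. arXiv:2309.05172, 2023.
2. R. Bar-Yehuda and S. Even. A local-ratio theorem for approximating the weighted vertex cover problem. *Annals of Discrete Mathematics*, 25:27–46, 1985.
3. D. Bienstock, M. X. Goemans, D. Simchi-Levi, and D. Williamson. A note on the prize collecting traveling salesman problem. *Mathematical Programming*, 59:413–420, 1993.
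4. G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40:1740–1766, 2011.
5. M. Charikar, S. Khuller, D. M. Mount, and G. Narasimhan. Algorithms for facility location problems with outliers. In *Proceedings of the 12th Annual ACM-SIAM Symposium on Discrete Algorithms*, pages 642–651, 2001.
6. J. Geunes, R. Levi, H. E. Romeijn, and D. B. Shmoys. Approximation algorithms for supply chain planning and logistics problems with market choice. *Mathematical Programming*, 130:85–106, 2011.
7. M. X. Goemans. Combining approximation algorithms for the prize-collecting TSP. arXiv:0910.0553, 2009.
8. M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, 24:296–317, 1995.
9. M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
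10. D. S. Hochbaum and A. Pathria. Analysis of the greedy approach in problems of maximum $k$-coverage. *Naval Research Logistics*, 45:615–627, 1998.
11. R. Levi, J. Geunes, H. E. Romeijn, and D. B. Shmoys. Inventory and facility location models with market selection. In *Integer Programming and Combinatorial Optimization (IPCO 2005)*, volume 3509 of *Lecture Notes in Computer Science*. Springer, 2005.
12. R. Levi, R. O. Roundy, and D. B. Shmoys. Primal-dual algorithms for deterministic inventory problems. *Mathematics of Operations Research*, 31:267–284, 2006.
13. Y. Li, D. Du, N. Xiu, and D. Xu. Improved approximation algorithms for the facility location problems with linear/submodular penalties. *Algorithmica*, 73:460–482, 2015.
14. M. Mahdian, Y. Ye, and J. Zhang. Approximation algorithms for metric facility location problems. *SIAM Journal on Computing*, 36:411–432, 2006.
15. G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14:265–294, 1978.
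16. G. Owen. On the core of linear production games. *Mathematical Programming*, 9:358–370, 1975.
17. H. M. Wagner and T. M. Whitin. Dynamic version of the economic lot size model. *Management Science*, 5:89–96, 1958.
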